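# Solvability as a convergence criterion for Newton's method: twice differentiable potential operators beyond the Kantorovich bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beyond the Kantorovich bound 1/2, the usual constants no longer guarantee that a nonlinear equation has a solution. We consider twice continuously differentiable potential operators on a real Hilbert space, with positive definite derivative at the starting point. In a range past the bound, Newton's method converges in a specified ball if and only if that ball contains a solution. For the undamped method the range is small and depends on the Lipschitz constant of the second derivative. If a bounded number of initial steps are damped, the range is given by an explicit center-Lipschitz criterion. For quadratic operators this criterion reads $K\eta<1/\sqrt2$, and the constant $1/\sqrt2$ is best possible. The solution may be singular, and no order structure is assumed.

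*Key words and phrases:* Newton's method, semilocal convergence, potential operator, second Fréchet derivative, turning point.

## 1. Introduction

Let $D$ be an open convex subset of a real Hilbert space $X$, let $Y$ be a Banach space, and let $F:D\to Y$ be twice continuously Fréchet differentiable. We approximate a solution of

$$F(x)=0 \tag{1.1}$$

by the iteration

$$x_{n+1}=x_n-\theta_nF'(x_n)^{-1}F(x_n),\qquad 0<\theta_n\le1. \tag{1.2}$$

Newton's method is the case $\theta_n\equiv1$. Small steps approximate the Newton flow [5]

$$\dot y=-F'(y)^{-1}F(y),\qquad y(0)=x_0. \tag{1.3}$$

A method *converges in* a closed ball $\overline U(x_0,R)$ if it is well defined, stays in the ball and tends to a solution.

Semilocal results for such operators draw on the following conditions, where $x,y\in D$ and $\eta,K,K_0>0$:

- **C₁.** $F'(x_0)^{-1}\in L(Y,X)$;
- **C₂.** $\|F'(x_0)^{-1}F(x_0)\|\le\eta$;
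- **C₃.** $\|F'(x_0)^{-1}F''(x)\|\le K$;
- **C₄.** $\|F'(x_0)^{-1}(F''(x)-F''(y))\|\le M\|x-y\|$;
- **C₅.** $\|F'(x_0)^{-1}F''(x_0)\|\le K_0$;
- **C₆.** $\|F'(x_0)^{-1}(F''(x)-F''(x_0))\|\le M_0\|x-x_0\|$.

We call C₁–C₄ the **(C)** conditions, and C₁, C₂, C₅, C₆ the **(H)** conditions.

Kantorovich's criterion is $K\eta\le1/2$ [10]. Huang [9] and Gutiérrez [8] require a positive root of a cubic majorant; see also [7]. Argyros and Khattri [2], following [1], add a center-Lipschitz constant for $F'$. Their motivation is that Newton's method often converges when the known criteria fail.

All criteria of this kind face one barrier. Take $K_0=\|F'(x_0)^{-1}F''(x_0)\|$. The scalar function $\eta-t+K_0t^2/2$ obeys all the same bounds as $F$, and it has no zero if $K_0\eta>1/2$. So no criterion in these constants alone can pass $K_0\eta=1/2$.

This barrier concerns existence. We ask whether, beyond it, the method still converges whenever there is a solution to find. In general it does not. On $\mathbb C=\mathbb R^2$, let

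$$F(z)=z-\tfrac12z^2-\eta,\qquad x_0=0,\qquad \eta>\tfrac12. \tag{1.4}$$

Here $K=1$ and $M=0$. The zeros $1\pm i\sqrt{2\eta-1}$ have modulus $\sqrt{2\eta}$, but all iterates are real.

We show that the answer changes under the symmetry condition

- **S.** $F'(x_0)^{-1}F'(x)$ is self-adjoint for every $x\in D$.

It holds if $F$ is a gradient, $F'(x_0)$ is positive definite, and $X$ carries the inner product $\langle F'(x_0)\cdot,\cdot\rangle$. Assuming S, and that $D$ contains the relevant balls, we prove two results.

First, under (C), put $\varepsilon=\delta/(1+M/K^2)$, where $\delta>0$ is a small absolute constant. If $K\eta\le\frac12+\varepsilon^2$, then Newton's method converges in $\overline U(x_0,(1+\varepsilon)/K)$ exactly when this ball contains a solution.

Second, under (H), suppose that some $R>0$ satisfies

$$2\eta+\tfrac13M_0R^3<R,\qquad \tfrac1{\sqrt2}K_0R+\tfrac32M_0R^2<1. \tag{1.5}$$

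Then solvability in $\overline U(x_0,R)$ is equivalent to convergence of the flow. It is also equivalent to convergence of Newton's method after a fixed number of damped steps. That number depends only on the margin in (1.5), and not on the dimension or on the conditioning at the solution. For $M_0=0$, such an $R$ exists precisely when $K_0\eta<1/\sqrt2$, and this constant is sharp.

The closest earlier results are of two types. For convex operators in ordered spaces, solvability implies monotone convergence [14, 6, 12]. Near a singular or nearly singular root, convergence is known under assumptions on the corank and on $F''$ along the kernel [13, 4]; see also [11]. Our Lemma 2.3 adapts ideas from both. The new point is that neither structure has to be assumed: symmetry and a few norm bounds force it.

Sections 2 and 3 contain the auxiliary results, and Section 4 the convergence theorems. Section 5 treats sharpness, and Section 6 gives examples.

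## 2. Auxiliary results—I

From now on C₁, C₂ and S hold, and $x_0=0$. Put

$$G=F'(0)^{-1}F,\qquad b=-G(0),\qquad \Phi=G+b,\qquad A=G',\qquad B=-G''.$$

Thus $A(0)=I$ and $\|b\|\le\eta$. By S, $G=\nabla f$ for some function $f$, and $B(x)[u,v,w]:=\langle B(x)[u,v],w\rangle$ is symmetric in all three arguments. Taylor's formula reads

$$G(x+z)=G(x)+A(x)z-Q(x,z),\qquad Q(x,z)=\int_0^1(1-s)B(x+sz)[z,z]\,ds. \tag{2.1}$$

Let $\lambda(x)$ be the bottom of the spectrum of $A(x)$. We call $x$ *stable* if $\lambda(x)\ge0$. The notation $A\succ0$ means $A\succeq cI$ for some $c>0$.

Replacing $G(x)$ by $G(\ell x)/\ell$ divides $\eta$ by $\ell$, multiplies $K,K_0$ by $\ell$, and multiplies $M,M_0$ by $\ell^2$.

We use the Newton–Kantorovich theorem [10] in the following form.

**Lemma 2.1.** *Let $A(y)\succeq\lambda I$ with $\lambda>0$, and put $r=2\|G(y)\|/\lambda$. Suppose that $\overline U(y,r)\subset D$, that $\|B\|\le L$ on this ball, and that $Lr\le\lambda$. Then Newton's method from $y$ converges in $\overline U(y,r)$ to a stable zero.*

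Slightly beyond the Kantorovich bound, the usual majorizing sequence survives for many steps.

**Lemma 2.2.** *Let $\|B\|\le1$ on $\overline U(0,2)\subset D$, let $\eta\le\frac12+\varepsilon^2$, and let $0<2^N\varepsilon\le1/12$. Define*

$$u_0=1,\qquad u_{n+1}=u_n/2-\varepsilon^2/u_n. \tag{2.2}$$

*For $n\le N$, the Newton iterate $x_n$ is defined, $1-2\cdot4^n\varepsilon^2\le2^nu_n\le1$, and*

$$\|x_n\|\le1-u_n,\qquad A(x_n)\succeq u_nI,\qquad \|G(x_n)\|\le\tfrac12u_n^2+\varepsilon^2.$$

*Moreover $\|x_{n+1}-x_n\|\le u_n-u_{n+1}$ for $n<N$. If $G(x^*)=0$ and $\|x^*\|\le1+\varepsilon$, then $\|x^*-x_N\|\le u_N+2\varepsilon$.*

*Proof.* As long as $u_n\ge2^{-n-1}$, we have

$$0\le2^nu_n-2^{n+1}u_{n+1}\le4^{n+1}\varepsilon^2.$$

This gives the bounds on $u_n$ by induction. The estimates for $x_n$ follow inductively from $A(x)\succeq(1-\|x\|)I$, from (2.1), and from

$$\frac{u_n^2/2+\varepsilon^2}{u_n}=u_n-u_{n+1},\qquad \tfrac12(u_n-u_{n+1})^2=\tfrac12u_{n+1}^2+\varepsilon^2.$$

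Finally, $\|x^*-x_{n+1}\|\le\|x^*-x_n\|^2/(2u_n)$. Hence $\|x^*-x_n\|\le u_n+v_n$, where $v_0=\varepsilon$ and

$$v_{n+1}=v_n+\frac{v_n^2+2\varepsilon^2}{2u_n}.$$

By induction, $v_n\le\varepsilon+6\cdot2^n\varepsilon^2\le2\varepsilon$. ∎

The next lemma shows that Newton's method is monotone near a turning point.

**Lemma 2.3.** *Let $0<\gamma\le1$, $0<\rho\le\gamma^3/256$ and $V=\overline U(p,\rho)\subset D$. Let $w$ be a unit vector, and suppose that:*

1. *$\|B(x)\|\le2$ and $B(x)[w,w,w]\ge\gamma$ for $x\in V$;*
2. *$A(p)w=\lambda w$ with $0\le\lambda\le\rho$, and $A(p)\succeq\gamma I$ on $w^\perp$;*
3. *$\overline U(p,\rho/5)$ contains a zero $x^*$ of $G$, and a point $y_0$ with $A(y_0)\succ0$ and*
$$0<\|G(y_0)\|\le-(4/\gamma)\langle G(y_0),w\rangle.$$

*Then Newton's sequence $\{y_n\}$ from $y_0$ converges in $V$ to a stable zero, and $\|x^*-y_n\|\le2\langle x^*-y_n,w\rangle$ for all $n$.*

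*Proof.* Write $z_w=\langle z,w\rangle$ and $Pz=z-z_ww$. Consider the convex cone

$$\mathcal C=\{r\ne0:\ \|r\|\le(4/\gamma)r_w\}.$$

Call $z\neq0$ *aligned* if $\|Pz\|\le\gamma\|z\|/16$; then $|z_w|\ge\|z\|/2$. Let $T$ be self-adjoint with $\|T-A(p)\|\le2\rho$. This covers every $A(x)$ with $x\in V$, and averages of these operators. We need three facts.

(a) *If $Tz\in\mathcal C$, then $z$ is aligned.* Since $\|Tw\|\le3\rho$,

$$\gamma\|Pz\|\le\|Tz\|+2\rho\|z\|\le(12/\gamma+2)\rho\|z\|\le\gamma^2\|z\|/16.$$

(b) *If $r=Tz\in\mathcal C$, then $T\succ0$ if and only if $z_w>0$.* By (a),

$$|\langle r,z\rangle-r_wz_w|\le\|r\|\,\|Pz\|\le r_w\|z\|/4.$$

So $\langle Tz,z\rangle$ has the sign of $z_w$. If $v\perp r$, then $r_w|v_w|\le\|Pr\|\,\|Pv\|$, which gives $\|v\|\le(4/\gamma)\|Pv\|$. Therefore

$$\langle Tv,v\rangle\ge\gamma\|Pv\|^2-2\rho\|v\|^2\ge\gamma^3\|v\|^2/32.$$

The decomposition $X=\mathbb Rz\oplus r^\perp$ is $T$-orthogonal, and (b) follows.

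(c) *If $z$ is aligned and $x,x+z\in V$, then $Q(x,z)\in\mathcal C$.* For $y\in V$,

$$B(y)[z,z,w]\ge\gamma z_w^2-4|z_w|\,\|Pz\|-2\|Pz\|^2\ge\gamma\|z\|^2/2.$$

Hence $\langle Q(x,z),w\rangle\ge\gamma\|z\|^2/4$, while $\|Q(x,z)\|\le\|z\|^2$.

Now put $r_n=-G(y_n)$, $e_n=x^*-y_n$ and $a_n=y_{n+1}-y_n$. By (2.1),

$$A(y_n)e_n=r_n+Q(y_n,e_n),\qquad A(y_n)e_{n+1}=Q(y_n,e_n),\qquad r_{n+1}=Q(y_n,a_n). \tag{2.3}$$

We claim that $y_n\in V$, $A(y_n)\succ0$, $r_n\in\mathcal C$, and $e_n$ is aligned with $0<(e_n)_w\le(e_0)_w$.

We have $r_0=\big(\int_0^1A(y_0+se_0)\,ds\big)e_0\in\mathcal C$, so $e_0$ is aligned by (a). The first identity in (2.3), with (c) and (b), gives $(e_0)_w>0$.

Assume the claim for $n$. Both $A(y_n)a_n=r_n$ and $A(y_n)e_{n+1}$ lie in $\mathcal C$. Thus $a_n$ and $e_{n+1}$ are aligned and have positive $w$-components. Their sum is $e_n$, so $(e_{n+1})_w<(e_n)_w$ and

$$\|e_{n+1}\|\le2\|e_0\|\le4\rho/5.$$

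Hence $y_{n+1}\in V$. By (c) and (2.3), both $r_{n+1}$ and $A(y_{n+1})e_{n+1}$ lie in $\mathcal C$. Now (b) gives $A(y_{n+1})\succ0$, which completes the induction.

Finally, $\sum\|a_n\|\le2\sum(a_n)_w\le2(e_0)_w$. So $y_n$ converges, the limit is stable, and $r_n=A(y_n)a_n\to0$. ∎

## 3. Auxiliary results—II

The constant $1/\sqrt2$ comes from the following inequality for cubic forms.

**Lemma 3.1.** *Let $B_0$ be a symmetric trilinear form with $\|B_0\|\le\sqrt2\,k$, where $0<k\le1$. Suppose that*

$$\|x\|\le1,\qquad \|x-\tfrac12B_0[x,x]\|<\tfrac12.$$

*Then, for every unit vector $z$ and $c=\langle x,z\rangle$,*

$$\min\{B_0[x,z,z],\ B_0[x-cz,z,z]\}<k.$$

*Proof.* Suppose that both numbers are at least $k$. We may assume $c\ge0$. Write $x=cz+su$, with $s>0$ and $u\perp z$ a unit vector. Put $T=B_0/k$ and

$$\beta_0=T[z,z,z],\quad\beta_1=T[u,z,z],\quad\beta_2=T[u,u,z],\quad\beta_3=T[u,u,u].$$

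Then $s\beta_1\ge1$ and $s\beta_1+c\beta_0\ge1$. Since $\beta_1\le\sqrt2$, we get $s\ge1/\sqrt2\ge c$.

For $t\ge1$, evaluating the cubic form at $u\pm tz$ gives

$$\pm t^3\beta_0+3t^2\beta_1\pm3t\beta_2+\beta_3\le\kappa_t:=\sqrt2(1+t^2)^{3/2}.$$

Add these two inequalities with the nonnegative weights $\frac12s^2\big(1\pm\frac{2c}{3ts}\big)$. The result is

$$\tfrac23t^2cs\beta_0+3t^2s^2\beta_1+2cs\beta_2+s^2\beta_3\le\kappa_ts^2.$$

As $T[u,x,x]=c^2\beta_1+2cs\beta_2+s^2\beta_3$, it follows that

$$\begin{aligned}T[u,x,x]&\le\kappa_ts^2-\big(\tfrac73t^2s^2-c^2\big)\beta_1-\tfrac23t^2s(s\beta_1+c\beta_0)\\&\le\kappa_ts^2-(3t^2s^2-c^2)/s.\end{aligned}$$

Using $c^2\le1-s^2$, we obtain

$$2s-T[u,x,x]\ge g_t(s):=3(1+t^2)s-1/s-\kappa_ts^2.$$

Each $g_t$ is concave on $(0,\infty)$, and

$$g_1(1)=1,\qquad g_1(0.85)>1.03,\qquad g_{\sqrt2}(0.85)>1.16,\qquad g_{\sqrt2}(0.7)>1.27.$$

Thus $2s-T[u,x,x]\ge1$ for all $s\in[1/\sqrt2,1]$. Consequently

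$$2\langle x-\tfrac12B_0[x,x],u\rangle=k\big(2s-T[u,x,x]\big)+2s(1-k)\ge1,$$

a contradiction. ∎

For the rest of this section, assume (H), (1.5) and $\overline U(0,R)\subset D$. Scale so that $R=1$, and put

$$B_0=B(0),\qquad k=K_0/\sqrt2,\qquad \Delta=\min\{1-2\eta-\tfrac13M_0,\ 1-k-\tfrac32M_0\}>0.$$

For $\|x\|\le1$ we have $\|B(x)\|\le\sqrt2k+M_0\le\sqrt2$. Also, by C₆,

$$\|A(x)-I+B_0[x,\cdot]\|\le\tfrac12M_0,\qquad \|\Phi(x)-x+\tfrac12B_0[x,x]\|\le\tfrac16M_0, \tag{3.1}$$

$$\big\|\Phi(x)-\tfrac12(x+A(x)x)\big\|=\Big\|\int_0^1(s-\tfrac12)\big(B(sx)-B_0\big)[x,x]\,ds\Big\|\le\tfrac18M_0\|x\|^3. \tag{3.2}$$

**Lemma 3.2.** *Let $\|x\|\le1$ and $\|\Phi(x)\|\le\eta$.*

1. *$A(x)\succeq\Delta I$ on $x^\perp$.*
2. *Let $\|z\|=1$, $\langle A(x)z,z\rangle\le\Delta/8$ and $c=\langle x,z\rangle\ge0$. Then*
$$c>0,\qquad B_0[x-cz,z,z]<k,\qquad B(y)[z,z,z]\ge\tfrac78\Delta\quad\text{for }\|y\|\le1.$$
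3. *If $x$ is stable, then $\|x\|\le1-\Delta$, and $\Phi(x)=0$ implies $x=0$.*
4. *If $0\le\lambda(x)\le\Delta/8$, then $\lambda(x)$ is a simple eigenvalue. Its unit eigenvector $w$ with $\langle x,w\rangle>0$ satisfies*
$$A(x)\succeq\Delta I\ \text{ on }w^\perp,\qquad\langle\Phi(x),w\rangle\ge\Delta/4.$$

*Proof.* By (3.1), Lemma 3.1 applies to $x$. For a unit vector $z\perp x$ it gives $B_0[x,z,z]<k$, and (1) follows from (3.1).

In (2), we have $B_0[x,z,z]\ge k+M_0+\frac78\Delta$ by (3.1). Lemma 3.1 then gives $B_0[x-cz,z,z]<k$. Subtracting,

$$c\,B_0[z,z,z]>M_0+\tfrac78\Delta. \tag{3.3}$$

Since $c\le1$, this and C₆ prove (2).

For stable $x$, (3.2) gives $\|x\|\le2\|\Phi(x)\|+M_0\|x\|^3/4$. This implies (3).

By (1), the spectral subspace of $A(x)$ for $(-\infty,\Delta)$ has dimension at most one. This gives the spectral assertions in (4). By (3.3), $\langle x,w\rangle>(M_0+\frac78\Delta)/\sqrt2$. Hence, by (3.2),

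$$\langle\Phi(x),w\rangle\ge\tfrac12\langle x,w\rangle-\tfrac18M_0\ge\Delta/4.\qquad∎$$

The *Newton path* is the solution of

$$\dot x=A(x)^{-1}b,\qquad x(0)=0, \tag{3.4}$$

in the open set $\{\|x\|<1,\ A(x)\succ0\}$. Let $[0,\tau^*)$ be its maximal interval of existence within $[0,1)$. Along the path, $\Phi(x(\tau))=\tau b$. Put $\lambda_0=\Delta^3/8$.

**Lemma 3.3.**

1. *The limit $x(\tau^*)$ exists, and for $\tau<\tau^*$,*
$$\lambda(x(\tau))\ge\lambda_0\sqrt{\tau^*-\tau},\qquad\|x(\tau^*)-x(\tau)\|\le\lambda_0^{-1}\sqrt{\tau^*-\tau}. \tag{3.5}$$
*If $\tau^*<1$, then $\lambda(x(\tau^*))=0$.*
2. *Let $\bar x$ be stable, with $\|\bar x\|\le1$ and $\Phi(\bar x)=\bar\tau b$ for some $\bar\tau\in[0,1]$. Then $\bar\tau\le\tau^*$ and $\bar x=x(\bar\tau)$. If also $\lambda(\bar x)=0$, then $\bar\tau=\tau^*$.*

*Proof.* Consider any solution of $\dot x=A(x)^{-1}b$ in the above open set with $\Phi(x(\tau))=\tau b$ and $\tau\in[0,1]$. Where $\lambda=\lambda(x(\tau))\le\lambda_0$, Lemma 3.2 shows that $\lambda$ is a simple isolated eigenvalue and that $\langle b,w\rangle\ge\Delta/4$. Moreover,

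$$\dot x=\lambda^{-1}\langle b,w\rangle w+v,\qquad\|v\|\le\frac1{2\Delta}.$$

Therefore

$$\dot\lambda=-B(x)[w,w,\dot x]\le-\frac{7\Delta^2}{32\lambda}+\frac1{\sqrt2\Delta}\le-\frac{\Delta^2}{8\lambda}. \tag{3.6}$$

Once $\lambda\le\lambda_0$, the quantity $\lambda^2$ thus decreases at rate at least $\Delta^2/4$. It remains positive before $\tau^*$, which gives the first bound in (3.5). Integrating $\|\dot x\|\le1/(2\lambda)$ gives the limit and the second bound. Since $\|x(\tau^*)\|\le1-\Delta$, the last assertion of (1) follows from maximality.

For (2), first let $\lambda(\bar x)>0$, and solve the differential equation backwards from $(\bar x,\bar\tau)$. By (3.6), $\lambda\ge\min\{\lambda(\bar x),\lambda_0\}$ along this solution. By Lemma 3.2(3), the solution extends to $\tau=0$ and ends at $0$. So it is the Newton path.

Now let $\lambda(\bar x)=0$, with eigenvector $w$ as in Lemma 3.2(4). Then $\bar\tau>0$ and $\langle b,w\rangle>0$. We use the standard parametrization at a turning point [3]. The implicit function theorem gives a $C^1$ curve $(\xi(s),t(s))$ through $(\bar x,\bar\tau)$ with

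$$\Phi(\xi(s))=t(s)b,\qquad\xi'(0)=w.$$

The lowest eigenvalue along this curve has derivative $-B(\bar x)[w,w,w]<0$ at $s=0$. It is therefore positive for small $s<0$. Pairing $A(\xi)\xi'=t'b$ with the corresponding eigenvector shows that $t'(s)>0$ there.

By the first case, these points lie on the Newton path. Letting $s\uparrow0$ gives $\bar\tau\le\tau^*$ and $\bar x=x(\bar\tau)$. Finally, (3.5) forces $\bar\tau=\tau^*$. ∎

The next lemma passes from an arbitrary solution, possibly unstable, to the path.

**Lemma 3.4.** *If $G$ has a zero $e$ with $\|e\|\le1$, then $\tau^*=1$.*

*Proof.* Suppose first that $\dim X<\infty$. By Lemma 3.3(2), it suffices to find a stable zero in the unit ball. So assume that $e$ is not stable, and define the compact sets

$$\mathcal N=\{z:\ \|z\|=1,\ \langle A(e)z,z\rangle\le0,\ \langle e,z\rangle\ge0\},$$
$$\Omega=\{e-tz:\ z\in\mathcal N,\ 0\le t\le2\langle e,z\rangle\}\subset\overline U(0,\|e\|).$$

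Fix $z\in\mathcal N$, and put $c=\langle e,z\rangle$ and $\varphi(t)=f(e-tz)$. Then $\varphi'(0)=0$ and $\varphi''(0)=\langle A(e)z,z\rangle$. By Lemma 3.2(2), $c>0$ and $\varphi'''>0$ on $[0,2c]$. By the same lemma and (3.1),

$$\varphi'(2c)=\int_0^{2c}\langle A(e-tz)z,z\rangle\,dt\ge2c\big(1-B_0[e-cz,z,z]-\tfrac12M_0\big)>0.$$

Let $\bar x=e-tz$ minimize $f$ on $\Omega$. Some direction in $\mathcal N$ has $\varphi''(0)<0$, so $f(\bar x)<f(e)$ and $t>0$. Since $\varphi'(2c)>0$, we have $t<2c$. Also $\langle A(e)z,z\rangle<0$, because otherwise $\varphi$ would be increasing. Hence $\bar x$ is an interior point of $\Omega$. It is a local minimizer of $f$, and so a stable zero of $G$.

For general $X$, suppose that $\tau^*<1$. Put $\hat x=x(\tau^*)$, and let $w$ span the kernel of $A(\hat x)$. Restrict $f$ to

$$E=\operatorname{span}\{b,e,\hat x,w\}.$$

The gradient of the restriction satisfies the same hypotheses and vanishes at $e$. By the first part, its Newton path ends at parameter $1$. But $\hat x$ is a stable singular solution of the restricted problem with parameter $\tau^*$. By Lemma 3.3(2), the restricted path ends at $\tau^*<1$, a contradiction. ∎

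## 4. Semilocal convergence

We treat the undamped method under the (C) conditions, and then the initially damped method under the (H) conditions.

**Theorem 4.1.** *There is an absolute constant $\delta\in(0,\frac12)$ with the following property. Suppose that (C) and S hold and that $\overline U(x_0,2/K)\subset D$. Put*

$$\varepsilon=\frac{\delta}{1+M/K^2},\qquad R=\frac{1+\varepsilon}K,$$

*and assume $K\eta\le\frac12+\varepsilon^2$. Then Newton's method converges in $\overline U(x_0,R)$ if and only if (1.1) has a solution in this ball.*

*Proof.* Only sufficiency needs proof. Scale so that $K=1$, and let $x^*$ be a zero with $\|x^*\|\le1+\varepsilon$. Choose $N$ so that $\nu=2^{-N}$ satisfies

$$\frac{\varepsilon}{2\sqrt\delta}<\nu\le\frac{\varepsilon}{\sqrt\delta}.$$

Below, $o(1)$ denotes a number or vector bounded in norm by a function of $\delta$ alone that tends to zero with $\delta$. The quantities $\nu$, $M\nu$ and $\varepsilon/\nu$ are all $o(1)$. For small $\delta$, Lemma 2.2 applies and gives

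$$u_N=\nu(1+o(1)),\qquad u_{N-1}=2\nu(1+o(1)),\qquad\|x^*-x_N\|\le2\nu.$$

Put $p=x_N$ and $\lambda=\lambda(p)\ge u_N$.

If $2\|G(p)\|\le\lambda^2$, then Lemma 2.1 applies at $p$ with radius at most

$$u_N+2\varepsilon^2/u_N\le u_N+\varepsilon.$$

Since $\|p\|\le1-u_N$, the proof is complete in this case.

Otherwise $\lambda^2<u_N^2+2\varepsilon^2$, so $\lambda=\nu(1+o(1))$. We show that the near equality in the majorant estimates forces the hypotheses of Lemma 2.3.

*The spectral gap.* We have $1-\lambda\le\|p\|\le1$. Put $v=p/\|p\|$. Pair (2.1), taken at $x=0$ and $z=p$, with $v$. Since $G(p)=o(1)$ and $\|b\|\le\frac12+o(1)$, we get

$$\int_0^1(1-s)\big(1-B(sp)[v,v,v]\big)\,ds=o(1).$$

The second factor in the integrand lies in $[0,2]$. Hence $\bar B=\int_0^1B(sp)\,ds$ satisfies $\bar B[v,v,v]=1-o(1)$.

For a unit vector $z\perp v$, evaluation at $v\pm z$ gives

$$\bar B[v,v,v]+3\bar B[v,z,z]\le2\sqrt2.$$

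So $\bar B[v,z,z]\le2/3$ for small $\delta$. Since $A(p)=I-\|p\|\bar B[v,\cdot]$, we obtain

$$\langle A(p)v,v\rangle=o(1),\qquad A(p)\succeq\tfrac13I\ \text{ on }v^\perp.$$

Thus $\lambda$ is a simple eigenvalue, with unit eigenvector $w=v+o(1)$, and $A(p)\succeq\frac13I$ on $w^\perp$.

*The second derivative.* Let $a=x_N-x_{N-1}$. Then $\|a\|\le\nu(1+o(1))$, and

$$\langle a,v\rangle\ge\|x_N\|-\|x_{N-1}\|\ge u_{N-1}-\lambda=\nu(1+o(1)).$$

Hence $a=\nu(w+o(1))$. Furthermore,

$$\int_0^1B(x_{N-1}+sa)[a,w,w]\,ds=\langle A(x_{N-1})w,w\rangle-\lambda\ge\nu(1+o(1)).$$

By C₄, $B$ varies by $o(1)$ on $V=\overline U(p,10\nu)$. Therefore $B(y)[w,w,w]=1-o(1)$ throughout $V$.

*The residual.* Since $-G(p)=Q(x_{N-1},a)$, both $\|G(p)\|$ and $-\langle G(p),w\rangle$ equal $\frac12\nu^2(1+o(1))$.

For small $\delta$, Lemma 2.3 now applies with $\gamma=1/3$, $\rho=10\nu$ and $y_0=p$. So Newton's method converges. For $n\ge N$ we have $x^*+x_n=2w+o(1)$, and the last assertion of that lemma gives

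$$\|x^*\|^2-\|x_n\|^2=\langle x^*-x_n,x^*+x_n\rangle\ge0.$$

Thus the iterates stay in $\overline U(0,R)$. ∎

**Theorem 4.2.** *Suppose that (H), S and (1.5) hold and that $\overline U(x_0,R)\subset D$. Put*

$$\Delta=\min\Big\{1-\frac{2\eta}R-\frac{M_0R^2}3,\ 1-\frac{K_0R}{\sqrt2}-\frac{3M_0R^2}2\Big\}.$$

*There are $N\in\mathbb N$ and $\theta\in(0,1]$, depending only on $\Delta$, such that the following are equivalent.*

(a) *Equation (1.1) has a solution in $\overline U(x_0,R)$.*

(b) *It has a solution $x^*$ in this ball with $F'(x_0)^{-1}F'(x^*)\succeq0$.*

(c) *The Newton flow (1.3) converges in this ball.*

(d) *Method (1.2), with $\theta_n=\theta$ for $n<N$ and $\theta_n=1$ for $n\ge N$, converges in this ball.*

*When they hold, the solution in* (b) *is unique, both methods converge to it, and*

$$\|y(t)-x^*\|\le8\Delta^{-3}R\,e^{-t/2}.$$

*When they fail, the flow reaches a simple turning point $\hat x$ in finite time. That is, $\ker F'(\hat x)$ is spanned by a vector $w$, and neither $F(x_0)$ nor $F''(\hat x)[w,w]$ lies in the range of $F'(\hat x)$.*

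*Proof.* Scale so that $R=1$. Each of (b), (c) and (d) implies (a). The flow is $y(t)=x(1-e^{-t})$, where $x(\cdot)$ is the Newton path. If (a) fails, then $\tau^*<1$, and the last assertion follows from Lemmas 3.3(1) and 3.2.

Assume (a). Lemma 3.4 gives $\tau^*=1$. Put $x^*=x(1)$. Lemma 3.3 yields (b), (c), uniqueness and the error bound.

To prove (d), set

$$\gamma=\Delta/2,\qquad\rho=\gamma^3/256,\qquad\zeta=(\lambda_0\rho/5)^2,\qquad\sigma=\zeta\Delta/100,\qquad p=x(1-\zeta).$$

Then $p=y(T)$ with $T=\log(1/\zeta)$. By (3.5), $\|x^*-p\|\le\rho/5$.

For $0\le t\le T$ we have $\|y(t)\|\le1-\Delta$ and $\lambda(y(t))\ge\lambda_0\sqrt\zeta$. Hence $-A^{-1}G$ and its derivative are bounded, in terms of $\Delta$ alone, within distance $\lambda_0\sqrt\zeta/4$ of this arc.

Method (1.2) with $\theta=T/N$ is Euler's method for the flow. The standard error estimate provides $N\ge T$, depending only on $\Delta$, such that $x_0,\dots,x_N$ are defined, lie in the unit ball, and satisfy $\|x_N-p\|\le\sigma$. Consequently

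$$\lambda(x_N)\ge\tfrac12\lambda(p)>0,\qquad\|G(x_N)+\zeta b\|\le3\sigma,\qquad\|G(x_N)\|\le\zeta.$$

If $\lambda(p)>\rho$, apply Lemma 2.1 at $x_N$ with $\lambda=\rho/2$ and $L=\sqrt2$. Its radius is at most $4\zeta/\rho\le\rho/400$, so its hypotheses hold.

If $\lambda(p)\le\rho$, Lemma 3.2 supplies an eigenvector $w$ satisfying hypotheses (1) and (2) of Lemma 2.3. It also gives $\langle b,w\rangle\ge\Delta/4$, so

$$-\langle G(x_N),w\rangle\ge\zeta\Delta/4-3\sigma\ge\zeta\Delta/8\ge(\gamma/4)\|G(x_N)\|.$$

Thus Lemma 2.3 applies with $y_0=x_N$.

In both cases the undamped iterates converge in the unit ball to a stable zero, which must be $x^*$. ∎

**Remark 4.3.** In these ranges, any argument that locates a solution in the ball also proves convergence, whether it uses degree theory, comparison or a variational principle. Conversely, a breakdown of the method proves that the ball contains no solution.

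## 5. Sharpness

Example (1.4) shows that S cannot be dropped from either theorem, even when $M=0$. We now examine the constants.

**Proposition 5.1.** *Let $h>1/\sqrt2$, and fix any sequence $\theta_n\in(0,1]$ with $\sum\theta_n=\infty$. There is a quadratic operator on $\mathbb R^2$ satisfying S, with $K\eta<h$ and $K_0=K$, which has a zero at distance $2\eta$ from $x_0$. It has no stable zero, and both (1.2) and (1.3) break down.*

*Proof.* For $\beta>1$, take $x_0=0$ and

$$F(t,y)=\big(t-\tfrac12t^2-\tfrac\beta2y^2-\tfrac12,\ y-\beta ty\big).$$

Here $\eta=1/2$ and

$$I-F'(t,y)=\begin{pmatrix}t&\beta y\\ \beta y&\beta t\end{pmatrix}.$$

So S holds, and we may take $K=K_0=\sqrt2\beta$. The only zero is $(1,0)$, where the derivative has the negative eigenvalue $1-\beta$.

The flow follows the first axis and meets a singular derivative at $t=1/\beta$. As long as they are defined, the iterates are $(t_n,0)$, where

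$$1-t_{n+1}=(1-\theta_n/2)(1-t_n).$$

This sequence does not depend on $\beta$ and increases to $1$. Choose $\beta=1/t_n$, with $n$ so large that $\beta<\sqrt2h$. Then $F'(x_n)$ is singular. ∎

**Proposition 5.2.** *For every $M>0$, Theorem 4.1 is false with $\varepsilon=4K^2/M$, already on the real line. Thus the order of $\varepsilon$ is optimal as $M/K^2\to\infty$.*

*Proof.* Take $K=1$, $x_0=0$ and $a=\tan(\pi/2^{n+1})$. Define $F$ by

$$F(0)=-\tfrac12(1+a^2),\qquad F'(0)=1,\qquad F''(x)=\min\{1,\,-1+M(x-1)_+\}.$$

For $j\le n$, Newton's iterates are $x_j=1-a\cot(2^{j-n-1}\pi)$. Hence $x_n=1$, where $F'$ vanishes. But $F$ has the zero

$$1+\frac2M+\sqrt{a^2+\frac4{3M^2}}.$$

For large $n$ this is less than $1+4/M$, while $\eta$ is arbitrarily close to $1/2$. ∎

**Remark 5.3.** One gap remains. Consider quadratic operators satisfying S, and the supremum of all $h$ such that $K\eta\le h$ and a solution in $\overline U(x_0,2\eta)$ force the *undamped* method to converge. Our results place it in $[\frac12+\delta^2,\,1/\sqrt2]$, but do not determine it. We have not computed $\delta$, and we do not claim that the coefficients of $M_0$ in (1.5) are optimal.

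## 6. Numerical examples

**Example 6.1.** On $\mathbb C=\mathbb R^2$, take $x_0=0$ and

$$F(z)=z+\tfrac12\bar z^2+\tfrac1{120}|z|^2z-b.$$

Condition S holds, with $K_0=1$ and $M_0=1/20$. For $\eta=0.6$ and $R=1.24$, the inequalities (1.5) read

$$1.2317\ldots<1.24,\qquad0.9921\ldots<1.$$

So Theorem 4.2 applies whenever $|b|\le0.6$. Both of its alternatives occur for $|b|>1/2$, where the criteria of [2, 8, 9, 10] cannot apply.

- For $b=\frac12+\frac i4+\frac{1+i}{480}$ we have $|b|=0.5618\ldots$, and $(1+i)/2$ is a solution. The methods in (c) and (d) therefore converge.
- For $b=-0.6$ there is no solution in the ball. Indeed, $F>0$ on $[-R,R]$, while at any nonreal point of the ball where $\operatorname{Im}F=0$ we have $\operatorname{Re}z>1$ and $\operatorname{Re}F>0$. The flow therefore ends at a simple turning point.

**Example 6.2.** Let $X=H_0^1(0,1)$ with the norm $\|u'\|_{L^2}$, and let $\mathcal G$ be the Green operator of $-d^2/ds^2$. Consider the Hammerstein equation

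$$u=\mathcal G(g+au^2),\qquad x_0=0,$$

where the nonzero functions $g\in L^2$ and $a\in L^\infty$ may both change sign. The pointwise monotone theory is then unavailable in general.

Condition S holds, and we may take

$$\eta=\|\mathcal Gg\|,\qquad M_0=0,\qquad K_0=2\|a\|_\infty\sup_{\|u\|=1}\int_0^1|u|^3\,ds.$$

If $K_0\eta<1/\sqrt2$, Theorem 4.2 applies for every $R\in(2\eta,\sqrt2/K_0)$. Every Galerkin discretization satisfies the same bounds. Hence one pair $(N,\theta)$ works on all meshes, for every discrete problem that has a solution in the ball.
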